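# The Order of the Budgets Matters: Minimax Regret of the Pursuit-Evasion Game for Every Sequence of Variable Plays

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker compromises one of $N$ locations in each round, while a defender scans $M_t\le N/4$ locations and competes with the best fixed ranking of them. We determine the minimax regret of this game, up to logarithmic factors, for every budget sequence $\mathbf M=(M_1,\dots,M_T)$. It is $\min\{T,\;N+\sqrt{\sum_tM_t}+\Lambda(\mathbf M)\}$, where $\Lambda$ is an explicit measure of how the budgets climb. One algorithm attains this rate against adaptive attackers without knowing the budgets or the horizon in advance. The lower bound holds for an oblivious attacker and a defender who knows both. Reordering the same budgets can change the regret polynomially. If they are spread evenly over $m+1,\dots,2m$ and $N\le T\le Nm^2$, the regret is $\sqrt{mT}$ plus $N$, $N^{2/3}T^{1/3}$ or $\sqrt{NT}$, according to whether they fall, arrive independently, or rise. The algorithm pays for large importance weights before they occur, using credit that is shared between budget levels.

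## I. Introduction

An intrusion monitor in a connected vehicle shares its hardware with other tasks, so the number of sensors it can inspect changes over time. Wang and Masoud [1] modeled this as a repeated pursuit-evasion game in which the defender faces an adversarial multi-armed bandit with variable plays (MAB-VP). Their benchmark is a nested family of scan sets, or equivalently a fixed ranking of the locations. Their conclusions are expressed through the range $[a,b]$ and the mean of the budget.

A system designer needs to know how much a given pattern of resources slows learning. We show that the range, the mean and even the full histogram of the budgets are not enough to answer this. A small increase in the budget lets the benchmark cover one new location. To find that location quickly, the defender must withdraw scans from locations it already knows to be under attack. A slow climb repeats this difficulty many times, and a decline does not.

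This paper makes three contributions. First, we define the *ascent value* $\Lambda(\mathbf M)$ and prove that, for every budget sequence, the minimax regret is
$$\tilde\Theta\Big(\min\Big\{T,\;N+\sqrt{\textstyle\sum_tM_t}+\Lambda(\mathbf M)\Big\}\Big).$$
Here $\tilde\Theta$ hides powers of $\ln(NT)$. Second, we give one algorithm that attains this rate on all sequences at once. Its guarantee concerns regret in hindsight against an adaptive attacker, so it applies when both players learn. Finally, we evaluate the rate for falling, independent, rising and worst-case budgets.

## II. Literature Review

Adversarial bandits with a fixed number $m$ of plays were studied in [2], [3]. With arbitrary rewards and feedback from each played arm, regret $O(\sqrt{mNT})$ is attainable [4]. Recent work treats coarser feedback, again with fixed $m$ [5], [6].

Variable plays were studied for stochastic rewards in [7], [8]. The adversarial problem is due to [1], which builds on the hide-and-seek model of [9]. For arbitrary rewards, [1] states the bound $O(\sqrt{(b/a)\,bNT\ln(N/b)})$. The weight recursion in its proof uses $b$ where the algorithm uses $M_t$, and we do not rely on that bound.

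A single attacker produces sparse rewards. Following Kwon and Perchet [10], Bubeck, Cohen and Li [11] added a logarithmic barrier to the entropy. With one play and one attacker, this gives regret $\tilde O(\sqrt T+N)$. Related contextual bounds have an additive term equal to the number of policies [12], [13], which for rankings is exponential in $b$. These are the closest earlier results. None of them depends on the order of the budgets.

Several of our ingredients are known. Entropy regularization over matchings appears in [14], [15], and unequal entropy weights appear in [16]. Optimistic corrections that absorb estimation error are used in [2], [17]. We sample by dependent rounding [18]. The square-root term of our lower bound follows a standard argument from online caching [19]. The new ingredients are the ascent value, the shared credit, and the argument that converts the cost of exploration into a hard instance.

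## III. System Model and Problem Formulation

| Symbol | Meaning |
|---|---|
| $N$, $T$ | numbers of locations and rounds |
| $M_t$, $\mathbf M$ | budget at time $t$, and the budget sequence |
| $I_t$, $J_t$ | attacked location and scanned set |
| $\mu_i$ | reward of location $i$ |
| $\sigma(j)$ | location with rank $j$ |
| $\ell$ | $\ln(NT)$ |
| $c$, $C$ | positive universal constants, which may change between lines |

### A. System Model

At time $t$ the defender is told an integer budget $1\le M_t\le N/4$. The attacker chooses a location $I_t$, and simultaneously the defender chooses a set $J_t$ of $M_t$ locations. Write $y_i(t)=\mu_i\mathbf 1\{I_t=i\}$, where the rewards $\mu_i\in(0,1]$ need not be known. The defender earns $\sum_{i\in J_t}y_i(t)$. As in Algorithm 1 of [1], it observes $y_i(t)$ for each $i\in J_t$.

An *oblivious* attacker fixes all its locations in advance. An *adaptive* attacker may use the whole history and $M_t$.

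### B. Problem Formulation: Partial Information Game

The regret against the best ranking is
$$R(T)=\max_\sigma\sum_{t=1}^T\sum_{j\le M_t}y_{\sigma(j)}(t)-\sum_{t=1}^T\sum_{i\in J_t}y_i(t).$$
If the budgets react to play, as with the scaling function of [1], both terms use the realized budgets.

For a fixed sequence $\mathbf M$, let $R^*(\mathbf M)$ be the minimax expected regret when the defender knows $\mathbf M$, the attacker is oblivious, and all $\mu_i=1$.

**Definition 1.** Let $z$ be a positive integer. A *staircase with slack $z$* consists of distinct ranks $j_1,\dots,j_K$ and nonempty sets of rounds $B_1,\dots,B_K$, each entirely before the next, such that for every $k$ and every $t\in B_k$,
$$j_k\le M_t\qquad\text{and}\qquad|\{k'\ge k:\ j_{k'}\le M_t\}|\le z.\tag{1}$$
Its *value* is
$$\sum_{k=1}^K\min\Big\{\frac Nz,\ \sum_{t\in B_k}\min\Big(1,\frac z{M_t}\Big)\Big\}.\tag{2}$$
The *ascent value* $\Lambda(\mathbf M)$ is the largest value of a staircase, over all $z$.

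One should picture a new location at rank $j_k$ that is attacked during $B_k$. Condition (1) says that this rank is within the budget, and that at most $z$ ranks within the budget are still unexposed. Thus the defender has at most $z$ spare scans. Deleting rounds or steps preserves (1), and passing to a subsequence of $\mathbf M$ cannot increase $\Lambda$.

## IV. Algorithm for the Defender

We first treat at most $H$ rounds whose budgets lie in $[m,2m)$. Let $\mathcal X$ be the set of nonnegative $N\times2m$ matrices with column sums $1$ and row sums at most $1$. Let $\mathrm{Ent}_j(X)\in[0,\ln N]$ be the entropy of column $j$. Given $q\in[0,1]^N$ with integer sum $M$, DepRound [18] returns a set of size $M$ that contains each $i$ with probability $q_i$.

A rarely scanned location can produce an estimate too large for exponential weights. The algorithm therefore raises the score of such a location in advance and records this as credit $P_{ij}$. A later detection is deducted from the credit before it changes the score. Credit obtained at one budget is valid at all smaller budgets.

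**Algorithm 1: Prepaid-VP$(m,H)$**

*Parameters:* $L=1+\ln(2N^2H^2)$, $\ \rho_0=\sqrt{H/m}+8NL/m$, $\ \kappa=64/\rho_0$.

*Initialization:* $w_{ij}=P_{ij}=0$ and $\rho_j=\rho_0$ for $i\le N$ and $j\le2m$.

In each round:

1. Let $X$ maximize $\langle X,w\rangle+\sum_j\rho_j\mathrm{Ent}_j(X)$ over $\mathcal X$. Set $p_i=\sum_{j\le M_t}X_{ij}$.
2. Compute the demand and the supply:
$$d_i=\max_{j\le M_t}\frac4{\rho_j+P_{ij}},\qquad D=\sum_id_i,\qquad s_i=\min(p_i,\kappa),\qquad S=\sum_is_i.$$
3. If $S\ge D$, call the round *free* and set $q_i'=p_i-(D/S)s_i+d_i$. Otherwise call it *costly* and set $q_i'=(1-D/M_t)p_i+d_i$.
4. Choose $q\in[0,1]^N$ with sum $M_t$ and $q_i\ge\min(1,q_i')$. Scan $J_t=\mathrm{DepRound}(q)$.
5. Set $\hat y_i=y_i(t)\mathbf 1\{i\in J_t\}/q_i$ and $\tilde y_i=\hat y_i+\min(\hat y_i,\hat y_i^2/\rho_0)$.
6. Set the deposit $e_{ij}=1/m$ if the round is costly, $p_i\le\kappa$ and $j\le M_t$. Otherwise set $e_{ij}=0$. For all $i,j$, perform in order
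$$g_{ij}=\mathbf 1\{j\le M_t\}(\tilde y_i-P_{ij})^++Le_{ij},\qquad w_{ij}\leftarrow w_{ij}+g_{ij},\qquad P_{ij}\leftarrow(P_{ij}-\tilde y_i)^++e_{ij}.$$
7. A costly round has *class* $z\in\{2^k:k\in\mathbb Z\}$ if $z\le D<2z$. For each $z\ge1$, group the rounds of class $z$ into consecutive batches of $n_z=\lceil Nm/z^2\rceil$. When a batch ends, take the largest column $j$ that is at most all budgets in the batch and is not yet marked by class $z$. Mark it for class $z$ and add $16N/z$ to $\rho_j$.

We have $d_i\le4/\rho_0\le1$ and $D\le m/2$. The vector $q'$ is nonnegative and sums to $M_t$, so step 4 is feasible. Appendix B shows that the column in step 7 exists.

The full algorithm, **Prepaid-VP**, treats each power of two $m$ separately. It sends the rounds with $m\le M_t<2m$ to successive fresh copies with $H=1,2,4,\dots$. It needs only $N$ as input and solves one concave program per round.

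## V. Adaptive Learning of the Defender

**Theorem 1.** *For any rewards $\mu_i\in(0,1]$, any adaptive attacker, and any fixed or adaptively generated budgets $M_t\le N/4$, Prepaid-VP satisfies*
$$E[R(T)]\le C\ell^4\,E\Big[N+\sqrt{\textstyle\sum_tM_t}+\Lambda(\mathbf M)\Big].$$

The proof rests on two lemmas about one copy. Let $R_{m,H}$ be its regret on its own rounds, and define its exploration cost by
$$Q=\sum_{t\ \mathrm{costly}}D_t/m.$$

**Lemma 2.** $E[R_{m,H}]\le CL\big(\sqrt{mH}+NL+E[Q]\big)$.

**Lemma 3.** $E[Q]\le C\sqrt{mH}+CL\big(N+E[\Lambda(\mathbf M)]\big)$.

The lemmas are proved in Appendices A and B. The second is the central step. It shows that whenever exploration is expensive, the costly rounds themselves contain a valuable staircase.

*Proof of Theorem 1.* The total regret is at most the sum of the regrets of the copies. Apply both lemmas to each copy, conditionally on the history when it starts. There are $O(\ell^2)$ copies, and each has $L=O(\ell)$.

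Let $T_m$ be the number of rounds with $m\le M_t<2m$. The copies started for this $m$ satisfy $\sum_H\sqrt{mH}\le4\sqrt{mT_m}$. By Cauchy–Schwarz, $\sum_m\sqrt{mT_m}\le C\sqrt{\ell\sum_tM_t}$. Summing over the copies gives the result. ∎

## VI. Strategies of the Attacker

The attacker can turn any staircase into regret.

**Theorem 4.** *For every budget sequence with $M_t\le N/4$,*
$$R^*(\mathbf M)\ge\frac{\Lambda(\mathbf M)}{64}\qquad\text{and}\qquad R^*(\mathbf M)\ge\frac c\ell\min\Big\{T,\ N+\sqrt{\textstyle\sum_tM_t}+\Lambda(\mathbf M)\Big\}.$$

*Proof.* See Appendix C. ∎

Since $R(T)\le T$, Theorems 1 and 4 give the main result.

**Corollary 4.1 (minimax regret).** *For every budget sequence with $M_t\le N/4$,*
$$R^*(\mathbf M)=\tilde\Theta\Big(\min\Big\{T,\ N+\sqrt{\textstyle\sum_tM_t}+\Lambda(\mathbf M)\Big\}\Big).$$
*Prepaid-VP attains this rate on all such sequences, even against adaptive attackers and with each budget revealed only in its own round.*

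## VII. Adaptive Adversarial Learning with Heterogeneous Rewards

The attacker earns $r(t)=\mu_{I_t}\mathbf 1\{I_t\notin J_t\}$. In [1], its long-run reward is bounded in terms of $a$ and $b$. Regret against rankings gives a bound that follows the actual budgets.

For $0\le m\le N$, let $v(m)\in[0,\max_i\mu_i]$ be the solution of
$$\sum_i\big(1-v(m)/\mu_i\big)^+=m.$$
This is the usual equalizing value of the one-shot game (compare [1], [9]).

**Theorem 5.** *Every attacker satisfies $E\sum_tr(t)\le E\sum_tv(M_t)+E[R(T)]$. An attacker who knows $\mu$ and observes $M_t$ can earn at least $E\sum_tv(M_t)$ against every defender.*

*Proof.* The coverage $\beta_i(m)=(1-v(m)/\mu_i)^+$ rises from $0$ to $1$ as $m$ goes from $0$ to $N$. Hence the matrix $(\beta_i(j)-\beta_i(j-1))_{ij}$ is doubly stochastic. By Birkhoff's theorem it is a mixture of rankings. The best ranking therefore earns at least
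$$\sum_t\mu_{I_t}\beta_{I_t}(M_t)\ge\sum_t\big(\mu_{I_t}-v(M_t)\big).$$
The two players' rewards sum to $\mu_{I_t}$, which proves the first claim.

For the second, let $A=\{i:\mu_i>v(M_t)\}$ and attack $i\in A$ with probability proportional to $1/\mu_i$. The expected reward is at least $(|A|-M_t)/\sum_{i\in A}\mu_i^{-1}=v(M_t)$. ∎

Thus Prepaid-VP holds an informed attacker to its guaranteed payoff, plus the bound of Theorem 1.

## VIII. Analysis of Budget Patterns

**Theorem 6.** *Let $T\ge N$, and let all budgets be at most $N/4$.*

1. *If every strictly increasing subsequence of $\mathbf M$ has length at most $k$, then $\Lambda(\mathbf M)\le kN$. In particular, nonincreasing budgets give $R^*=\tilde\Theta(N+\sqrt{\sum_tM_t})$.*
2. *The maximum of $R^*$ over all sequences in $[a,b]$ is*
$$\tilde\Theta\Big(N+\sqrt{bT}+\min\Big\{N(b-a),\ \sqrt{NT(b-a)/b}\Big\}\Big).$$
*For $a<b$, this rate is attained by an even ramp through $a+1,\dots,b$.*
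3. *If the budgets are independent and uniform on $\{m+1,\dots,2m\}$, then*
$$E[R^*(\mathbf M)]=\tilde\Theta\big(\sqrt{mT}+\min\{Nm,\ N^{2/3}T^{1/3}\}\big).$$

*Proof.* See Appendix D. ∎

The table compares three ways to spread the budgets evenly over $m+1,\dots,2m$. Logarithms are omitted.

| Order | Minimax regret | At $m=N^{1/4}$, $T=N^{3/2}$ |
|---|---|---|
| falling | $\sqrt{mT}+N$ | $N$ |
| independent | $\sqrt{mT}+\min\{Nm,N^{2/3}T^{1/3}\}$ | $N^{7/6}$ |
| rising | $\sqrt{mT}+\min\{Nm,\sqrt{NT}\}$ | $N^{5/4}$ |

For these parameters, the bound stated in [1] is of order $N^{11/8}$ in all three cases.

## IX. Conclusions

We determined the minimax regret of the pursuit-evasion game with variable plays for every budget sequence, and gave one algorithm that attains it. Up to logarithmic factors, the ascent value is the whole price of variability. A budget that only falls, or that uses a bounded number of levels, is as easy to learn with as a constant budget of the same mean. A budget that climbs through many small steps can be polynomially harder.

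The result assumes one attacker and $M_t\le N/4$, and we have not optimized the logarithmic factors. Several simultaneous attackers and budgets close to $N$ are natural next cases.

## Appendix A. Proof of Lemma 2

Number the rounds of the copy consecutively. If it receives fewer than $H$ rounds, freeze all quantities after its last one. Let $E_t$ denote expectation over the draw of $J_t$, given the past, $M_t$ and $I_t$. Then $E_t\hat y_i=y_i(t)$. Let $\bar\rho_j$ be the final value of $\rho_j$.

**Step 1: elementary bounds.** Steps 3 and 4 of the algorithm give
$$q_i\ge d_i,\qquad p_i\le2q_i+\kappa,\qquad p_i-q_i\le\kappa+\mathbf 1\{\text{costly}\}\,D/m.\tag{3}$$
Consequently, for $j\le M_t$,
$$\hat y_i\le(\rho_j+P_{ij})/4,\qquad\tilde y_i\le(\rho_j+P_{ij})/2.\tag{4}$$
Write $g_{ij}=u_{ij}+Le_{ij}$. By (4), $0\le u_{ij}\le\rho_j/2$. Also $Le_{ij}\le\rho_0/2$. Hence $0\le g_{ij}\le\rho_j$.

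**Step 2: the scores dominate the true rewards.** Fix $(i,j)$ and let
$$\Delta_t=\sum_{t'\le t}\mathbf 1\{j\le M_{t'}\}\big(y_i(t')-\tilde y_i(t')\big).$$
Let $\lambda_t$ be the value of $\rho_j$ at the start of round $t$, plus all earlier deposits $e_{ij}$. This sequence is predictable and nondecreasing, and $\lambda_t\ge\rho_j+P_{ij}\ge\rho_0$.

If $j\le M_t$, then (4) gives $\hat y_i/\lambda_t\le1/4$, and so $\tilde y_i\ge\hat y_i+\hat y_i^2/\lambda_t$. Since $\exp(-x-x^2)\le1-x$ on $[0,1/2]$,
$$E_t\exp\big((y_i-\tilde y_i)/\lambda_t\big)\le\exp(y_i/\lambda_t)\,(1-y_i/\lambda_t)\le1.$$
Put $Z_0=1$ and $Z_t=\exp(\Delta_t/\lambda_t)$. Monotonicity of $\lambda_t$ gives $\exp(\Delta_{t-1}/\lambda_t)\le1+Z_{t-1}$. Therefore $E[Z_H]\le H+1$.

Apply Markov's inequality and a union bound over at most $N^2$ pairs. With probability at least $1-1/H$, every pair satisfies $\Delta_H\le(L-1)\lambda_H$.

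When $j\le M_t$, the amount $\tilde y_i-u_{ij}$ is withdrawn from $P_{ij}$. Total withdrawals cannot exceed total deposits. On the event above, it follows that
$$\sum_t\mathbf 1\{j\le M_t\}y_i(t)\le\sum_tu_{ij}+\sum_te_{ij}+(L-1)\lambda_H\le\sum_tg_{ij}+L\bar\rho_j.$$
The first $2m$ positions of a ranking define a matrix in $\mathcal X$, and a ranking earns at most $H$. So the reward $G_{\max}$ of the best ranking satisfies
$$E[G_{\max}]\le1+E\Big[\max_{U\in\mathcal X}\Big\langle U,\sum_tg(t)\Big\rangle+L\sum_j\bar\rho_j\Big].\tag{5}$$

**Step 3: regret on the scores.** Let $F$ be the objective in step 1 of the algorithm. Its maximizer $X$ has positive entries. First-order optimality gives, for every $U\in\mathcal X$,
$$F(U)\le F(X)-\sum_j\rho_j\,\mathrm{KL}(U_{\cdot j}\Vert X_{\cdot j}).$$
By the variational formula for relative entropy, adding $g$ to $w$ raises the maximum of $F$ by at most
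$$\sum_j\rho_j\ln\sum_iX_{ij}\exp(g_{ij}/\rho_j)\le\sum_{i,j}X_{ij}\big(g_{ij}+g_{ij}^2/\rho_j\big).$$
Raising $\rho_j$ by $x$ raises the maximum by at most $x\ln N$. Summing over the rounds,
$$\max_{U\in\mathcal X}\Big\langle U,\sum_tg(t)\Big\rangle\le\ln N\sum_j\bar\rho_j+\sum_t\sum_{i,j}X_{ij}\big(g_{ij}+g_{ij}^2/\rho_j\big).\tag{6}$$

**Step 4: the defender's reward.** Put $\chi_i=\min(\hat y_i,\hat y_i^2/\rho_0)$. We have $u_{ij}\le\hat y_i+\chi_i\le2\hat y_i$ and $u_{ij}\le\rho_j/2$. These imply $2u_{ij}^2/\rho_j\le8\chi_i$. Also $2(Le_{ij})^2/\rho_j\le Le_{ij}$. Thus
$$g_{ij}+g_{ij}^2/\rho_j\le\mathbf 1\{j\le M_t\}(\hat y_i+9\chi_i)+2Le_{ij}.$$
Using (3) and $\sum_iy_i\le1$,
$$E_t\sum_ip_i\chi_i\le\max_i\,p_i\min\Big(1,\frac1{q_i\rho_0}\Big)\le\frac2{\rho_0}+\kappa.$$
In a costly round, $\langle X,e\rangle\le S/m\le D/m$. With the last inequality in (3), these bounds give
$$E_t\sum_{i,j}X_{ij}\big(g_{ij}+g_{ij}^2/\rho_j\big)\le\sum_iq_iy_i+\frac C{\rho_0}+(2L+1)\,\mathbf 1\{\text{costly}\}\,\frac Dm.\tag{7}$$
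The first term on the right is the defender's expected reward.

A full batch of class $z$ contributes at least $n_zz/m\ge N/z$ to $Q$. Hence $\sum_j\bar\rho_j\le2m\rho_0+16Q$. Combine (5)–(7), and use $H/\rho_0\le\sqrt{mH}$ and $m\rho_0=\sqrt{mH}+8NL$. ∎

## Appendix B. Proof of Lemma 3

**Step 1: tokens and spoiled rounds.** Regard a deposit to location $i$ at time $t$ as one token, with mass $1/m$ and label $M_t$. A withdrawal removes up to $\tilde y_i$ of the token mass of $i$, taking the largest labels first. Then $P_{ij}$ is exactly the remaining mass of the tokens of $i$ with label at least $j$. In particular, $P_{ij}$ is nonincreasing in $j$.

Call a round of class $z$ *spoiled* if the total mass eventually withdrawn from its tokens exceeds $z\rho_0/(32m)$. Otherwise call it *kept*. This distinction is made after the run and is not used by the algorithm.

A spoiled round costs less than $2z/m$, which is at most $64/\rho_0$ times its withdrawn mass. The expected total withdrawal is at most $E\sum_{t,i}\tilde y_i\le2H$. So the cost $Q_{\rm sp}$ of the spoiled rounds satisfies
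$$E[Q_{\rm sp}]\le128H/\rho_0\le128\sqrt{mH}.\tag{8}$$
The remaining steps hold for every realization.

**Step 2: earlier high budgets protect later low budgets.**

*Claim.* Let $t$ have class $z$. Some column at most $M_t$ is unmarked by class $z$ at the start of round $t$. If $j$ is the largest such column, then
$$|\{t'<t:\ t'\text{ is kept, has class }z,\text{ and }M_{t'}\ge j\}|\le16Nm/z.\tag{9}$$
For $z<1$ nothing is marked, and $j=M_t$.

A column marked by class $z$ contributes at most $z/(4N)$ to the maximum defining $d_i$. If all columns up to $M_t$ were marked, then $D\le z/4$. This contradicts $D\ge z$, so $j$ exists.

Let $n$ be the count in (9), and assume $n>0$. Each counted round is costly. The number of locations with $p_i>\kappa$, which receive no token in that round, is therefore at most $S/\kappa<2z/\kappa=z\rho_0/32$. Each counted round is also kept. So, compared with one full token for every location, the mass missing from it is at most $z\rho_0/(16m)$.

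Summing over the $n$ rounds shows that at most $z\rho_0/8$ locations have $P_{ij}<n/(2m)$ at time $t$. Since $d_i\le4/\rho_0$, their total demand is at most $z/2$.

For any other location, the columns up to $j$ contribute at most $8m/n$ to the maximum defining $d_i$. The columns in $(j,M_t]$ are all marked. Hence
$$z\le D\le z/2+\max\{z/4,\ 8Nm/n\}.$$
This forces $n\le16Nm/z$ and proves the claim.

The marks of class $z$ do not change during a batch. Applying the claim to the round of smallest budget shows that step 7 of the algorithm is well defined.

**Step 3: classes $z\ge1$.** Suppose the class completes $K$ batches and marks the distinct columns $j_1,\dots,j_K$. Every round $t$ of batch $k$ has $j_k\le M_t$. For a kept round $t$ of batch $k$, let
$$\pi_t=|\{k'>k:\ j_{k'}\le M_t\}|.$$
Apply (9) to the round of smallest budget in each batch, and count pairs $(t,k')$. This gives
$$\sum_t\pi_t\le16KNm/z\le16zKn_z.$$
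So at most $Kn_z/2$ of these rounds have $\pi_t\ge32z$. Call the other kept rounds in the full batches *good*. At least half of the rounds in the full batches are then spoiled or good.

After empty steps are removed, the good rounds and the ranks $j_k$ form a staircase with slack $32z$. Since $z\le m/2$, we have $n_z\le2Nm/z^2$. A batch with $n$ good rounds therefore satisfies $N/(32z)\ge nz/(64m)$. Also $\min(1,32z/M_t)\ge z/m$. Its contribution to (2) is at least $nz/(64m)$, and so
$$(z/m)\cdot\#\{\text{good rounds}\}\le64\Lambda.$$
Each round of the class costs between $z/m$ and $2z/m$. The unfinished batch costs at most $4N$. The total cost of the class is thus at most $256\Lambda+4N$, plus four times the cost of its spoiled rounds.

**Step 4: classes $z<1$.** Put $n=16Nm/z$, which is an integer. Split the kept rounds of the class into consecutive blocks of $2n+1$. Let $\bar M_k$ be the median budget of the $k$th full block. That block has at least $n+1$ budgets of size at least $\bar M_k$. By (9), every round of the class after that block has a budget greater than $\bar M_k$.

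Let $B_k$ consist of the rounds of block $k$ with budget at most $\bar M_k$, and let $j_k$ be their smallest budget. These form a staircase with slack $1$. Each step has value $N$, because $\sum_{t\in B_k}1/M_t\ge n/(2m)\ge N$.

There are therefore at most $\Lambda/N$ full blocks. Each block costs at most $(2n+1)\,2z/m\le96N$. The kept rounds of the class cost at most $96(\Lambda+N)$.

**Step 5: summing the classes.** The classes with $2z\le1/H$ cost at most $1$ together. There are $O(L)$ other classes. Hence $Q\le4Q_{\rm sp}+CL(\Lambda+N)$, and (8) completes the proof. ∎

## Appendix C. Proof of Theorem 4

We draw the attack sequence at random before play. Some fixed sequence then gives at least the same expected regret.

In rounds that a construction does not use, the attacker picks an independent uniform location. The defender and the comparison ranking both earn $M_t/N$ in expectation there, so these rounds cancel.

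**Step 1: the staircase.** Fix a staircase and draw a uniformly random ranking $\sigma$. At the start, tell the defender $\sigma(j)$ for every $j\le N/4$ outside $\{j_1,\dots,j_K\}$. Tell it $\sigma(j_k)$ after $B_k$ ends. This information can only help it.

For $t\in B_k$, let $V_t$ be the set of revealed locations with rank at most $M_t$. By (1), $|V_t|\ge M_t-z$. Put $h_t=\min(1,z/M_t)$. The attacker chooses $x=\sigma(j_k)$ with probability $h_t$, and otherwise a uniform element of $V_t$. This set is nonempty whenever $h_t<1$. The ranking $\sigma$ detects all these attacks, so it suffices to count the defender's misses.

Fix $k$ and condition on the defender's information before $B_k$. Then $x$ is uniform on the set $\mathcal U$ of unrevealed locations, and $|\mathcal U|\ge3N/4$. Let $u_t=|J_t\cap\mathcal U|$. At least $(u_t-z)^+$ locations of $V_t$ are unscanned. If $x\notin J_t$, the probability of a miss is therefore at least
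$$\phi_t=h_t+(1-h_t)(u_t-z)^+/M_t.$$
We have
$$\phi_t\ge h_t\qquad\text{and}\qquad\phi_t\ge h_tu_t/(2z).\tag{10}$$
For the second inequality, if $h_t\ge1/2$ then $u_t\le M_t\le2z$. If $h_t<1/2$, then $\phi_t\ge u_t/(2M_t)=h_tu_t/(2z)$.

Consider the *blind run*, in which every attack on $x$ in a round of $B_k$ is reported as a miss. This run is independent of $x$. From now on, $J_t$, $u_t$ and $\phi_t$ refer to it. Let $F_t$ be the set of locations in $\mathcal U$ scanned in earlier rounds of $B_k$ in which $x$ was attacked. If $x\notin F_t$, the actual run agrees with the blind run through the choice of $J_t$.

Call $t\in B_k$ *open* if $|F_t|<N/4$. In an open round, $\mathcal U\setminus(F_t\cup J_t)$ has at least $N/4$ elements. Given the blind run, it contains $x$ with probability at least $1/4$. The expected number of actual misses in $B_k$ is thus at least $\frac14E\sum_{t\text{ open}}\phi_t$.

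Let $F$ be the set $F_t$ as updated after the last open round. Then $E|F|\le E\sum_{t\text{ open}}h_tu_t$. Either every round of $B_k$ is open, or $|F|\ge N/4$. By (10),
$$2E\sum_{t\text{ open}}\phi_t\ge E\Big[\sum_{t\text{ open}}h_t+\frac{|F|}{2z}\Big]\ge\frac18\min\Big\{\sum_{t\in B_k}h_t,\ \frac Nz\Big\}.$$
Summing over $k$ proves $R^*\ge\Lambda/64$.

**Step 2: the term $\min(T,N)$.** Suppose $n$ rounds are split as evenly as possible into consecutive, possibly empty sets $B_1,\dots,B_K$. For $A\ge h>0$,
$$\sum_k\min(A,\,h|B_k|)\ge\tfrac12\min(KA,\,hn).\tag{11}$$
Indeed, every set has size at least $n/(2K)$ if $n\ge K$, and otherwise there are $n$ singletons.

Some power of two $m$ has $T_m\ge T/\log_2N$. Split those rounds evenly among the ranks $1,\dots,m$, and use slack $m$. With $A=N/m$ and $h=1/2$, (11) gives $\Lambda\ge c\min(T,N)/\ell$. By Step 1, $R^*\ge c\min(T,N)/\ell$.

**Step 3: the square-root term.** Suppose $T_m\ge m$. In the rounds with $m\le M_t<2m$, attack uniformly among $4m$ fixed locations. The defender earns at most $M_t/(4m)$ in expectation in each of them.

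Fix $m$ disjoint pairs of these locations. Give ranks $1,\dots,m$ to the member of each pair that is attacked more often in these rounds. Give the next ranks to the $2m$ unpaired locations, in a fixed order.

The expected advantage of this ranking is at least $\frac m2E|Y|$, where $Y$ is the difference between the two counts in a pair. With $\omega=T_m/(2m)\ge1/2$, we have $E[Y^2]=\omega$ and $E[Y^4]\le\omega+3\omega^2\le5\omega^2$. Hölder's inequality gives $E|Y|\ge\sqrt{\omega/5}$. Hence $R^*\ge c\sqrt{mT_m}$.

If instead $T_m<m$, then $\sqrt{2mT_m}\le\sqrt2\,m$. These terms sum to at most $N$. Therefore
$$\sqrt{\textstyle\sum_tM_t}\le\sum_m\sqrt{2mT_m}\le N+C\ell R^*.$$
Together with Steps 1 and 2, this gives
$$\min\Big\{T,\ N+\sqrt{\textstyle\sum_tM_t}+\Lambda\Big\}\le\min(T,2N)+C\ell R^*\le C\ell R^*.\qquad∎$$

## Appendix D. Proof of Theorem 6

By Corollary 4.1, it suffices to estimate $\Lambda$.

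**Part 1.** Take a round $t$ in the first step of a staircase. Delete all steps whose rank is at most $M_t$. There are at most $z$ of them, and they include the first step. Every remaining round comes later and has a budget greater than $M_t$.

Repeating this produces a strictly increasing subsequence of length at least $K/z$. Hence $K\le kz$, and the value is at most $kN$.

**Part 2.** By (1) applied to the first step, at most $z$ ranks are at most $a$. They contribute at most $N$. The other ranks contribute at most $N(b-a)$. By Cauchy–Schwarz, they also contribute at most
$$\sum_{k:\,j_k>a}\min\Big\{\frac Nz,\ \frac{z|B_k|}{j_k}\Big\}\le\sum_{k:\,j_k>a}\sqrt{\frac{N|B_k|}{j_k}}\le\sqrt{NT\ln(b/a)}.$$
Since $\ln(b/a)\le C\ell\,(b-a)/b$, this proves the upper bound.

For the lower bound, let $n=b-a\ge1$. Use the budgets $a+1,\dots,b$ in increasing order, each at least $\lfloor T/n\rfloor$ times. Make each level a step, with rank equal to that level. With slack $z=\lceil\sqrt{Nnb/T}\rceil\le b$, the value is at least
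$$\min\{Nn/z,\ Tz/(2b)\}\ge\tfrac12\min\{Nn,\ \sqrt{NTn/b}\}.$$
This ramp also has $\sum_tM_t\ge cbT$. The case $a=b$ follows from Part 1.

**Part 3, upper bound.** By Chernoff's bound and a union bound, the following holds with probability at least $1-1/T$. For every interval $A$ of levels, every time interval of length $\tau$ contains at most $2\tau|A|/m+C\ell$ rounds with budget in $A$. Outside this event we use $\Lambda\le T$.

Fix a staircase, and note that $K\le2m$. Let $\tau_k$ be the length of the time interval spanned by $B_k$, so $\sum_k\tau_k\le T$. Let $A_k$ be the interval of levels in $(m,2m]$ that satisfy (1) for step $k$.

A level belongs to at most $z$ of the sets $A_k$, by (1) applied to the first such $k$. Hence $\sum_k|A_k|\le zm$. The value is at most $C\ell N$ plus
$$\sum_k\min\Big\{\frac Nz,\ \frac{2z\tau_k|A_k|}{m^2}\Big\}\le\min\Big\{\frac{2mN}z,\ \sum_k\frac{\sqrt{2N\tau_k|A_k|}}m\Big\}\le\min\Big\{\frac{2mN}z,\ \sqrt{\frac{2NTz}m}\Big\}.$$
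For every $z\ge1$, the last expression is at most $\min\{2mN,\ (4N^2T)^{1/3}\}$.

**Part 3, lower bound.** Put $z=\lceil m(N/T)^{1/3}\rceil\le m$ and $n=\lfloor m/z\rfloor$. Take $n$ consecutive time intervals of length $\lfloor T/n\rfloor$. In interval $s$, keep the rounds whose budgets lie in $(m+(s-1)z,\ m+sz]$. Split them evenly among the $z$ ranks in $(m+(s-2)z,\ m+(s-1)z]$. This is a staircase with slack $2z$.

The number of rounds kept in an interval is binomial, with mean at least $Tz^2/(2m^2)\ge Nm/(2z)\ge4$. With probability at least $c$, it is at least half its mean. In that case (11), with $A=N/(2z)$ and $h=z/m$, shows that the interval contributes at least $N/8$. Therefore
$$E[\Lambda]\ge cNn\ge c\min\{Nm,\ N^{2/3}T^{1/3}\}.\qquad∎$$
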